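# Counting Representation Transplants: *Tight Round Complexity of Causal Robust Optimization*

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Robust Optimization (CRO) trains a classifier against an adversary who moves source representations into a target domain by linear maps called transplants. It is known to stop after finitely many rounds, given Lipschitz classifiers, bounded transplants and exact optimization. We determine how many rounds it needs. Suppose there are $K$ sources, $r+1$ latent states and $N$ points in each support, and that the target support constrains the adversary. For bounded losses and small tolerance $\epsilon$, the worst-case number of rounds is

$$\Theta_{K,r}\Big(\max_{j\in\{0,\dots,\lfloor r/2\rfloor\}}N^{Kj}\big(N\min\{N,1/\epsilon\}\big)^{r-2j}\Big).$$

The upper bound holds in every representation dimension and for every classifier class. It needs no Lipschitz or singular-value condition, and it includes $\epsilon=0$. Without the target support, we prove a dimension-free bound under the original hypotheses and show that $\exp(\Omega(\epsilon^{-2}))$ rounds can be necessary.

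## 1 Introduction

When source data leave the target prediction rule undetermined, a learner can protect itself against every rule that remains possible. It can do so by collecting unfavorable target models one at a time and retraining after each. The usefulness of this procedure depends on how many models must be collected.

CRO (Jalaldoust et al., 2024) is such a procedure. Anonymous (2027) applies it to a family of target models generated by *representation transplants*. Theorem 4.1 of that paper shows that CRO eventually returns an $\epsilon$-minimax classifier. The proof uses compactness of the classifier class and gives no rate. A quantitative version of that proof would depend on the covering number of the class, which can be exponential in the number of representations.

**Motivating Example.** Two populations answer the same $N$ questions, whose embeddings are linearly independent. All $N!$ ways of matching the questions extend to linear maps. With two latent types of respondent, however, a transplant differs from the identity by a matrix of rank at most one. It can therefore do no more than exchange two questions. An exchange that moves probability greater than $\epsilon$ involves one of the at most $2/\epsilon$ questions of probability greater than $\epsilon/2$. Only $O(N/\epsilon)$ transplants matter.

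In a general geometry, a single transplant can move every question, and the source and target supports can differ. Each source also has its own transplant. How many essentially different choices can the adversary have?

We answer this question up to constants depending on the numbers of sources and latent states. The extreme configurations combine exchanges, as above, with rotations of regular polygons. The count gives the worst-case number of CRO rounds when the target support is available. A second count covers domain generalization, and the resulting theorem contains the earlier guarantee.

**Notation.** We write $[K]=\{1,\dots,K\}$. The *displacements* of a linear map $T$ are the vectors $Tx-x$. The positive constants $c,C$ depend only on $K$ and $r$ and may change between occurrences. The constant $C_0$ is absolute. A positive number divided by zero is $\infty$.

## 2 Abduction and Deduction

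We recall the model of Anonymous (2027). In each domain $s\in[K]\cup\{\star\}$, the representation $X$ has finite support $\mathcal X_s$ within a set $\mathcal X\subseteq\mathbb R^d$ of possible representations. The response is $Y\in\{y_0,y_1\}$. An unobserved variable has $m\ge2$ states, and $r=m-1$. There are $n_\star\ge0$ independent unlabeled target observations.

**Assumption 2.1 (Linear maps).** *There are abduction matrices $A_s\in\mathbb R^{d\times r}$ and one deduction matrix $D\in\mathbb R^{d\times m}$ such that*

$$P^s(y_1\mid x)=\operatorname{softmax}(A_s^\top x,0)^\top\operatorname{sigmoid}(D^\top x),\qquad x\in\mathcal X_s.\tag{1}$$

A *transplant basis* is a matrix $B\in\mathbb R^{d\times r}$ with $D^\top B=0$, with every $A_s^\top B$ invertible, and with zero rows at any constant coordinates of the representation. It defines the transplants

$$T_{s\to t}=I+B(A_t^\top B)^{-1}(A_s-A_t)^\top.\tag{2}$$

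Proposition 3.3 of Anonymous (2027) states that

$$A_t^\top T_{s\to t}=A_s^\top,\quad D^\top T_{s\to t}=D^\top,\quad T_{t\to v}T_{s\to t}=T_{s\to v},\quad T_{s\to t}^{-1}=T_{t\to s}.\tag{3}$$

In particular, transplants preserve the response probabilities in (1).

**Assumption 2.2 (Closure).** *Some transplant basis gives $T_{s\to t}\mathcal X_s=\mathcal X_t$ for all domains $s,t$.*

All supports then have the same size $N$. A candidate $\theta=(A_1,\dots,A_K,A_\star,D,B)$ is *valid* if it meets the following conditions:

- $B$ is a transplant basis, and (1) holds for every source.
- Closure holds between sources, and $T_{s\to\star}\mathcal X_s\subseteq\mathcal X$ for every source.
- If $n_\star>0$, closure also holds with the target.

As in the original guarantee, these are population constraints. The set $\Theta$ of valid tuples contains the true parameters. We let the adversary range over any nonempty $\Theta_0\subseteq\Theta$, which allows additional restrictions such as singular-value bounds.

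Abbreviate $T_s=T_{s\to\star}$. For a classifier class $\mathcal H$ and a real-valued loss $\ell$, put

$$\operatorname{Risk}(h;\theta)=\frac1K\sum_{s=1}^K\mathbb E_{P^s}\,\ell(h(T_sX),Y),\qquad V^\star=\inf_{h\in\mathcal H}\sup_{\theta\in\Theta_0}\operatorname{Risk}(h;\theta).\tag{4}$$

## 3 Counting Transplants

By (2), the displacements of $T_1,\dots,T_K$ all lie in the range of $B$. This is the only feature of the parametrization that our counts use.

**Definition 3.1 (Matching).** *A tuple $T=(T_1,\dots,T_K)$ of invertible linear maps on $\mathbb R^d$ has* joint rank at most $r$ *if all its displacements lie in one subspace of dimension at most $r$. It is a* matching *if, in addition, $T_s\mathcal X_s=\mathcal X_\star$ for every $s$.*

### 3.1 With the target support

For $n\ge1$, define

$$\Phi(n)=\max_{j\in\{0,\dots,\lfloor r/2\rfloor\}}N^{Kj}(nN)^{r-2j}.\tag{5}$$

Thus $\Phi(n)=(nN)^r$ when $K\le2$ or $r=1$. In general, $\Phi(an)\le a^r\Phi(n)$ for $a\ge1$.

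**Lemma 3.2 (Restrictions of matchings).** *Let $S_s\subseteq\mathcal X_s$ have at most $n$ points for each $s\in[K]$. The matchings have at most $C\Phi(n)$ distinct restrictions $(T_1|_{S_1},\dots,T_K|_{S_K})$.*

Specifying one displacement direction costs a factor $O(nN)$. Once the directions are fixed, each source can still be transformed by a finite group acting in at most $r$ dimensions. Multiplying these two counts gives too large an exponent. The proof in Section A.1 shows that a subspace with a large group has many descriptions, so there are few such subspaces.

Given distributions $\mu_s$ on $\mathcal X_s$, measure disagreement by

$$\operatorname{dis}(T,T')=\frac1K\sum_s\mu_s\{x:T_sx\ne T'_sx\}.$$

**Proposition 3.3 (Separated matchings).** *For $\eta\ge0$, a family of matchings with pairwise disagreement greater than $\eta$ has at most $C\Phi(\min\{N,d,\lceil1/\eta\rceil\})$ members.*

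The values of a matching at $O(r/\eta)$ random points per source suffice to predict most of its other values. Section A.2 proves this and then applies Lemma 3.2.

### 3.2 Without the target support

Let $R=\max_{s\in[K],\,x\in\mathcal X_s}\|x\|$, and write $\|T\|_P^2=K^{-1}\sum_s\mathbb E_{P^s}\|T_sX\|^2$ for any tuple of linear maps.

**Proposition 3.4 (Separated bounded transplants).** *Let $\rho>0$ and $C_T\ge1$. Consider a family of tuples of joint rank at most $r$, with $\sigma_{\max}(T_s)\le C_T$ and pairwise distances $\|T-T'\|_P>\rho$. Suppose $M$ balls of radius $\rho/(8r)$ cover all their images $T_s\mathcal X_s$. Then the family has at most*

$$M^r\exp(C_0Kr^2\kappa^2),\qquad\kappa=\max\{1,C_TR/\rho\},\tag{6}$$

*members.*

The factor $M^r$ counts approximate displacement subspaces. The other factor counts maps into one such subspace. The proof is in Section A.3.

## 4 Algorithm and Guarantee

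We state CRO with arbitrary choices for both players. The choices are *exact* if $h_t$ minimizes $b_t$ and $\theta_t$ maximizes $u_t$. Exact choices give the algorithm of Anonymous (2027).

**Algorithm 1** Causal Robust Optimization

```
Start with a nonempty finite collection C ⊆ Θ_0.
for t = 1, 2, ... do
    The learner chooses h_t ∈ H;      b_t ← max over θ ∈ C of Risk(h_t; θ).
    The adversary chooses θ_t ∈ Θ_0;  u_t ← Risk(h_t; θ_t).
    If u_t − b_t ≤ ε, return h_t. Otherwise add θ_t to C.
end for
```

**Theorem 4.1 (Round complexity and minimax optimality).** *Under Assumptions 2.1 and 2.2, the following bounds hold for all choices of the two players.*

*(a) Let $n_\star>0$ and $\epsilon\ge0$. Let $\mathcal H$ and $\ell$ be arbitrary, and let $\Lambda\in(0,\infty]$ bound the difference between any two values $\ell(h(x),y)$. The number of rounds is at most*

$$\boxed{C\,\Phi\big(\min\{N,d,\lceil\Lambda/\epsilon\rceil\}\big).}\tag{7}$$

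*If $P^1(y_1\mid x)$ takes distinct values on $\mathcal X_1$, then (7) holds with $K$ replaced by $1$.*

*(b) Let $n_\star\ge0$ and $\epsilon>0$. Let $\ell$ be cross-entropy, let the classifiers be $L_h$-Lipschitz with values in $[\delta,1-\delta]$, and let $\sigma_{\max}(T_s)\le C_T$ on $\Theta_0$, where $C_T\ge1$. The number of rounds is at most (6), with $\rho=\delta\epsilon/L_h$. Here $M<\infty$ is the number of balls of radius $\rho/(8r)$ needed to cover all transplanted source supports.*

*In both cases, suppose the last choices of the learner and adversary are within $e_{\rm lrn}$ and $e_{\rm adv}$ of optimal. Then*

$$\sup_{\theta\in\Theta_0}\operatorname{Risk}(h_t;\theta)\le V^\star+\epsilon+e_{\rm lrn}+e_{\rm adv}.\tag{8}$$

*Exact choices satisfy $b_t\le V^\star\le u_t$ in every round.*

Part (b) implies Theorem 4.1 of Anonymous (2027). Part (a) removes that theorem's regularity conditions when $n_\star>0$. For example, with two latent states CRO takes $O_K(N\lceil\Lambda/\epsilon\rceil)$ rounds. With exact choices, it finds an exactly minimax classifier in $O_K(N^2)$ rounds.

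**Theorem 4.2 (Lower bounds).** *For all $K,r\ge1$ there are $c,\epsilon_0>0$ for which the following instances exist. Each meets the conditions of Theorem 4.1(b) on the loss, classifiers and transplants, with $\delta=1/4$ and all transplant singular values in $[1/2,2]$. Algorithm 1 starts from any one tuple and makes exact choices, with any tie-breaking.*

*(a) For $N\ge6Kr$ and $0\le\epsilon\le\epsilon_0$, an instance with $n_\star>0$ requires at least $c\,\Phi(\min\{N,\lceil1/\epsilon\rceil\})$ rounds.*

*(b) For $N\ge6Kr$, $0<\epsilon\le\epsilon_0$ and any $n_\star$, an instance with $R=C_T=L_h=1$ and $M\le N$ requires at least $cN^r$ rounds.*

*(c) For $K=r=1$, $n_\star=0$ and $0<\epsilon\le\epsilon_0$, an instance with $R=L_h=1$, $C_T=2$ and $N,M\le\epsilon^{-2}$ requires at least $\exp(c/\epsilon^2)$ rounds.*

*In each case, no classifier proposed in an earlier round is $\epsilon$-minimax.*

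These instances admit $\Lambda=\log3$. Hence (7) is tight jointly in $N$ and $\epsilon$, for every $K$ and $r$, in the worst case over $d$. Parts (b) and (c) show that the powers of $M$ and $\kappa$ in (6) cannot be lowered. Part (c) also shows that (7) fails without the target support. The constructions are in Section B.

**Target risk.** The objective (4) uses source input probabilities and need not bound the actual target risk. The same count applies when the unlabeled sample supplies these probabilities. Section C.1 derives a minimax guarantee for the actual target risk, with a number of rounds independent of $K$.

**Numerical search.** Theorem 4.1(b) uses neither source fit nor closure. It therefore also holds for empirical source distributions and for tuples that satisfy those constraints only approximately. If every accepted tuple sends each source point to within $\rho/(8r)$ of a sampled representation, then $M$ is at most the total sample size. Section C.2 gives a condition under which the exact adversary runs in polynomial time.

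## 5 Conclusion

For fixed numbers of sources and latent states, the target support makes CRO a polynomial-round procedure, and (5) gives its worst-case order. Without that support, the dependence on the tolerance can be exponential. These results count rounds; the optimization within a round can still be difficult. We have not optimized the constants in (7), and we do not know the sharp dependence on $K$ and $r$ in the exponential factor of (6).

## A Proofs of the Main Results

### A.1 Restrictions of matchings

We use Jordan's theorem (Jordan, 1878): there is a number $J_r$ such that every finite linear group in dimension at most $r$ has an abelian subgroup of index at most $J_r$. We also use the standard fact that an irreducible real representation of a finite abelian group has dimension one or two. In dimension two, its image is a cyclic group of rotations.

*Proof of Lemma 3.2.* Let $V_S=\operatorname{span}\bigcup_sS_s$, which has dimension at most $Kn$. For a subspace $W$ and any domain $s$, put

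$$\mathcal X_s(W)=\mathcal X_s\cap(V_S+W).$$

**Closed subspaces.** Call $W$ *closed* for a matching $T$ if, for every source $s$,

$$T_sx-x\in W\quad(x\in\mathcal X_s(W)),\qquad z-T_s^{-1}z\in W\quad(z\in\mathcal X_\star(W)).\tag{9}$$

In that case $T_s$ maps $\mathcal X_s(W)$ onto $\mathcal X_\star(W)$. Intersections of closed subspaces are closed, and the span of all displacements is closed. So there is a least closed subspace $W_T$, of dimension at most $r$. Let $\mathcal W$ be the set of all $W_T$.

**Extensions of a subspace.** For every subspace $W_0$ of dimension $i\le r$, we claim that

$$\#\{W\in\mathcal W:W\supseteq W_0\}\le C(nN)^{r-i}.\tag{10}$$

For $i=r$ the count is at most one. For $i<r$, choose from each $\mathcal X_s(W_0)$, including $s=\star$, a basis of its span. Each basis has at most $Kn+r$ elements.

If $W_T\supsetneq W_0$, then $W_0$ is not closed for $T$. By linearity, (9) fails at a basis element. The corresponding displacement $v$ lies outside $W_0$. It lies in $W_T$, because $W_T$ is closed and contains $W_0$. It is a difference between a target point and a source point, one of which belongs to a chosen basis. There are at most $2K(Kn+r)N$ such differences. Applying downward induction to each $W_0+\mathbb Rv$, and allowing for $W_0$ itself, proves (10).

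**Matchings with the same subspace.** Fix $W\in\mathcal W$ and a matching $T$ with $W_T=W$. Let $E=\operatorname{span}\mathcal X_\star(W)$. Let $G$ be the group of linear automorphisms of $E$ that permute $\mathcal X_\star(W)$ and have displacements in $W$. This group is finite. If $W_{T'}=W$, then (9) shows that $T'_sT_s^{-1}$ restricts to an element $g_s\in G$. Thus $T'_s=g_sT_s$ on $S_s$.

Give $E$ a $G$-invariant inner product. Both $W\cap E$ and its orthogonal complement are invariant. For $v$ in the complement, $gv-v$ belongs to both spaces and is zero. Hence $G$ acts faithfully on $W\cap E$, and it has an abelian subgroup $G_0$ of index at most $J_r$.

Let $\nu_s$ be the number of restrictions $gT_s|_{S_s}$ with $g\in G_0$. Fix a source $s$ maximizing $\nu_s$. By decomposing $G$ into left cosets, the matchings with subspace $W$ have at most $(J_r\nu_s)^K$ restrictions.

For $x\in S_s$, let $O_x=G_0T_sx$ and $E_x=\operatorname{span}(O_x-O_x)$. Each $E_x$ is a $G_0$-invariant subspace of $W$. List the distinct isomorphism types of two-dimensional irreducible representations in $\sum_xE_x$. Let their images have orders $o_1\ge\dots\ge o_j$, and put

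$$j_W=j\le r/2,\qquad\tau_W=o_1\cdots o_j,$$

with $\tau_W=1$ if $j=0$.

The mean of $O_x$ is fixed by $G_0$, and $T_sx$ minus that mean lies in $E_x$. So the action of $g$ on $\sum_xE_x$ determines $gT_s|_{S_s}$. There are at most $r$ one-dimensional types, each with image of order at most two. Consequently $\nu_s\le2^r\tau_W$, and the total number of restrictions is at most

$$C\sum_{W\in\mathcal W}\tau_W^K.\tag{11}$$

For each $p\le j$, choose $x_p\in S_s$ such that type $p$ occurs in $E_{x_p}$. The centered orbit spans $E_{x_p}$. Its equivariant projection to a plane of type $p$ is therefore a nonzero orbit, which has exactly $o_p$ points. Since the types are distinct, we obtain

$$o_p\le|O_{x_p}|\le N,\qquad\dim(E_{x_1}+\dots+E_{x_p})\ge2p.\tag{12}$$

**Descriptions of a subspace.** An affine subspace that does not contain an orbit $O_x$ misses at least $|O_x|/(r+1)$ of its points. To see this, choose at most $r+1$ points of $O_x$ with the same affine hull as $O_x$. For every $g\in G_0$, at least one of their images lies outside the affine subspace. Each image is uniform on $O_x$ when $g$ is uniform, so averaging proves the assertion.

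Choose *anchors* $a_p\in O_{x_p}\cup\{x_p\}$ for $p\le j$. In either case $O_{x_p}-a_p\subseteq W$. We now choose pairs $(q_i,z_i)$ for $i=1,\dots,2j$, with $z_i\in O_{x_{q_i}}$, such that the vectors $z_i-a_{q_i}$ are linearly independent.

At step $i$, put $p=\lceil i/2\rceil$. The span $V$ of the earlier vectors has dimension less than $2p$. By (12), some $q\le p$ has $E_{x_q}\not\subseteq V$, so $a_q+V$ does not contain $O_{x_q}$. Taking $q_i=q$ leaves at least $|O_{x_q}|/(r+1)\ge o_p/(r+1)$ choices of $z_i$. Every choice of anchors thus admits at least $\tau_W^2/(r+1)^r$ sequences.

Call the anchors together with the sequence a *description*. A description determines a $2j$-dimensional subspace of $W$. By (10), it arises from at most $C(nN)^{r-2j}$ members of $\mathcal W$.

**Summation.** First take the anchors $a_p=x_p$. Over all $W$ with $j_W=j$, there are at most $(Kn)^j(rN)^{2j}$ possible descriptions. Double counting gives

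$$\sum_{W:\,j_W=j}\tau_W^2\le Cn^jN^{2j}(nN)^{r-2j}\le C(nN)^r.\tag{13}$$

Next allow all anchors $a_p\in O_{x_p}$. By (12), each $W$ has at least $\tau_W$ such choices. There are at most $N^j(rN)^{2j}$ possible descriptions, so

$$\sum_{W:\,j_W=j}\tau_W^3\le CN^{3j}(nN)^{r-2j}.\tag{14}$$

For $K\le2$, substitute (13) into (11). For $K\ge3$, use (14) together with $\tau_W^{K-3}\le N^{(K-3)j}$, which follows from (12). Summing over $j$ gives $C\Phi(n)$ in both cases. □

### A.2 Separated matchings

On $V_s=\operatorname{span}\mathcal X_s$, define the Euclidean norm

$$\|v\|_s^2=\min\Big\{\sum_{x\in\mathcal X_s}c_x^2:\ v=\sum_{x\in\mathcal X_s}c_xx\Big\}=v^\top\Big(\sum_{x\in\mathcal X_s}xx^\top\Big)^{+}v,\tag{15}$$

where $+$ denotes the pseudoinverse. The first expression shows that every linear isomorphism $V_s\to V_\star$ carrying $\mathcal X_s$ onto $\mathcal X_\star$ is an isometry.

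**Lemma A.1 (Agreement beyond a sample).** *Fix a source $s$. Each matching $T$ has a subspace $F_{T,s}\subseteq V_s$ of codimension at most $2r$ with the following property. If $T_s$ and $T'_s$ agree on $S\subseteq\mathcal X_s$, then they agree on*

$$(\operatorname{span}S+F_{T,s})\cap(\operatorname{span}S+F_{T',s}).$$

*Proof.* On $V_s\cap V_\star$, let $\beta(v,w)=\langle v,w\rangle_s-\langle v,w\rangle_\star$ and $Z=\{v:\beta(v,\cdot)=0\}$. Define

$$F_{T,s}=\{v\in Z:T_sv=v\}.$$

The fixed space of $T_s$ in $V_s$ has codimension at most $r$ and lies in $V_s\cap V_\star$. Since $T_s$ is an isometry, $\beta$ vanishes on pairs of fixed vectors. Membership in $Z$ therefore imposes at most $r$ further linear equations on a fixed vector. This proves the codimension bound.

Suppose $x=e+f=e'+f'$, with $e,e'\in\operatorname{span}S$, $f\in F_{T,s}$ and $f'\in F_{T',s}$. Put $v=e-e'=f'-f\in Z$ and $w=T_sv=T'_sv$. The two isometries give

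$$\langle w,f\rangle_\star=\langle v,f\rangle_s,\qquad\langle w,f'\rangle_\star=\langle v,f'\rangle_s.$$

Subtracting gives $\langle w,v\rangle_\star=\|v\|_s^2$. Also $\|w\|_\star=\|v\|_s=\|v\|_\star$, where the last equality uses $v\in Z$. Hence $\|w-v\|_\star=0$, and $T_sx-T'_sx=w-v=0$. □

*Proof of Proposition 3.3.* First let each $S_s\subseteq\mathcal X_s$ be a basis of $V_s$. Members of the family have distinct restrictions to these sets, so Lemma 3.2 gives the bound $C\Phi(\min\{N,d\})$.

For $\eta>0$, instead form each $S_s$ from $n=8r\lceil1/\eta\rceil$ independent draws from $\mu_s$. Put

$$\operatorname{err}(T)=\frac1K\sum_s\mu_s\{x\notin\operatorname{span}S_s+F_{T,s}\}.$$

Among $n+1$ points, consider those lying outside the span of $F_{T,s}$ and the other $n$ points. They are linearly independent modulo $F_{T,s}$, so there are at most $2r$ of them. Exchangeability gives $\mathbb E\operatorname{err}(T)\le2r/(n+1)\le\eta/4$.

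By Markov's inequality and averaging, there is a sample for which at least half the family has $\operatorname{err}(T)\le\eta/2$. If two of these matchings had the same restriction, Lemma A.1 would bound their disagreement by $\eta$. Their restrictions are therefore distinct. The family has at most $2C\Phi(n)\le2C(8r)^r\Phi(\lceil1/\eta\rceil)$ members. □

### A.3 Separated bounded transplants

We use Sudakov's inequality (Vershynin, 2018, Section 7.4). If $q$ points $v_i$ of a Euclidean space have pairwise distances at least $a$, and $\Xi$ is standard Gaussian, then $\mathbb E\max_i\langle\Xi,v_i\rangle\ge c_0a\sqrt{\log q}$ for an absolute $c_0>0$.

*Proof of Proposition 3.4.* Put $\Sigma_s=\mathbb E_{P^s}XX^\top$ and $k=\lceil2^{16}r\kappa^4\rceil$. The empirical second moment $\widehat\Sigma_s$ of $k$ independent draws satisfies $\mathbb E\|\widehat\Sigma_s-\Sigma_s\|_F^2\le R^4/k$. We can therefore fix multisets $S_s$ of $k$ source points with $\|\widehat\Sigma_s-\Sigma_s\|_F\le R^2/\sqrt k$.

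For a tuple $T$, consider the vectors $(T_s-I)x$ with $s\in[K]$ and $x\in S_s$. Among them, choose a basis of their span with maximum volume. It has at most $r$ elements. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis.

In each basis vector $T_sx-x$, replace $T_sx$ by the center of a covering ball containing it. Let $\widehat W$ be the span of the resulting vectors. All the sampled displacements lie within $\rho/8$ of $\widehat W$. There are at most $(1+KkM)^r$ possible spaces $\widehat W$.

Let $\Pi$ be the orthogonal projection onto $\widehat W$, and put $\Psi_s=(I-\Pi)(T_s-I)$. This matrix has rank at most $r$ and operator norm at most $2C_T$. Therefore

$$\mathbb E_{P^s}\|\Psi_sX\|^2\le\frac{\rho^2}{64}+\|\Psi_s^\top\Psi_s\|_F\,\|\widehat\Sigma_s-\Sigma_s\|_F\le\frac{\rho^2}{64}+\frac{4\sqrt r\,C_T^2R^2}{\sqrt k}\le\frac{\rho^2}{32}.$$

For tuples with the same $\widehat W$, the projected tuples $(\Pi(T_s-I))_s$ are thus more than $\rho/2$ apart in $\|\cdot\|_P$.

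Express the outputs of $\Pi(T_s-I)$ in a fixed orthonormal basis of $\widehat W$. This gives a matrix $\Gamma_s$ with at most $r$ rows and $\|\Gamma_s\|_F\le2C_T\sqrt r$. The Euclidean points $K^{-1/2}(\Gamma_s\Sigma_s^{1/2})_s$ are more than $\rho/2$ apart. For independent standard Gaussian matrices $\Xi_s$, Cauchy–Schwarz gives

$$\mathbb E\sup_TK^{-1/2}\sum_s\langle\Xi_s,\Gamma_s\Sigma_s^{1/2}\rangle\le\frac{2C_T\sqrt r}{\sqrt K}\sum_s\mathbb E\|\Xi_s\Sigma_s^{1/2}\|_F\le2\sqrt K\,rC_TR.$$

By Sudakov's inequality, each $\widehat W$ accounts for at most $\exp(16c_0^{-2}Kr^2\kappa^2)$ tuples. Finally, $(1+KkM)^r\le M^r(2Kk)^r$, and $r\log(2Kk)$ is at most an absolute multiple of $Kr^2\kappa^2$. □

### A.4 Minimax optimization

*Proof of Theorem 4.1.* Suppose round $t$ is reached, and let $\theta_0$ belong to the initial collection. For $0\le i<k<t$, the tuple $\theta_i$ is in the collection during round $k$, and that round does not stop. Hence

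$$\operatorname{Risk}(h_k;\theta_k)-\operatorname{Risk}(h_k;\theta_i)\ge u_k-b_k>\epsilon.\tag{16}$$

For (a), valid tuples give matchings. Take $\mu_s$ to be the input distribution of source $s$. Two tuples with zero disagreement have the same risk. When $\Lambda<\infty$, their risks differ by at most $\Lambda$ times their disagreement. By (16), the $t$ matchings have pairwise disagreement greater than $\epsilon/\Lambda$. Proposition 3.3 gives (7).

Now suppose the response probabilities on $\mathcal X_1$ are distinct. Every valid $T_{s\to1}$ preserves them, so its restriction to $\mathcal X_s$ is a bijection $\pi_s$ that does not depend on $\theta$. By (3), $T_s=T_1\pi_s$ on $\mathcal X_s$. The disagreement of two tuples is then the disagreement of their first components under the average law of $\pi_s(X)$. Apply Proposition 3.3 with one source.

For (b), the loss is $(L_h/\delta)$-Lipschitz in the representation. Risks therefore differ by at most $(L_h/\delta)\|T-T'\|_P$. By (16), the $t$ tuples are more than $\rho$ apart, and Proposition 3.4 applies. All images lie in the ball of radius $C_TR$, so $M$ is finite.

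Restricting the adversary to the collection cannot increase the minimax value, so $b_t\le V^\star+e_{\rm lrn}$. Also

$$V^\star\le\sup_{\theta\in\Theta_0}\operatorname{Risk}(h_t;\theta)\le u_t+e_{\rm adv}.$$

These inequalities and the stopping rule give the remaining claims. □

## B Finite Examples

The following constructions prove Theorem 4.2.

### B.1 Valid tuples and forced rounds

In every domain, let $Y$ be a fair coin independent of $X$. A prediction $p$ then has expected loss $f(p)=-\frac12\log(p(1-p))$.

Let $T$ have joint rank at most $r\le d$. Suppose it sends all source supports to the same subset of $\mathcal X$, equal to $\mathcal X_\star$ if $n_\star>0$. Choose $B$ with $r$ orthonormal columns whose range contains all displacements, and set

$$D=0,\qquad A_\star=B,\qquad A_s=T_s^\top B.$$

Each $T_s$ maps $\operatorname{range}B$ onto itself, so $A_s^\top B$ is invertible. Equation (2) gives $T_{s\to\star}=I+BB^\top(T_s-I)=T_s$. Source fit holds because $D=0$, and closure follows from (3). Thus $T$ comes from a valid tuple.

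In both examples all supports coincide, and the true parameters are those obtained from $T_s=I$. Drawing the latent state from the abduction probabilities given $X$ realizes them as a causal model.

Classifiers will be specified on a finite set $\mathcal X$, with values in $[1/4,1/2]$. They extend to $\mathbb R^d$ with the same Lipschitz constant and the same bounds.

**Lemma B.1 (Forced rounds).** *Suppose $q\ge2$ such classifiers all have worst-case risk $u$. Suppose also that each tuple gives risk greater than $u-\gamma$ to at most one of them, where $\gamma>2\epsilon$. After one constant classifier is added, exact CRO started from one tuple needs at least $q$ rounds. No proposal before round $q$ is $\epsilon$-minimax.*

*Proof.* We have $f(1/2)\le u-\gamma<u\le f(1/4)$. So some constant in $[1/4,1/2]$ has risk $u-\gamma/2$. Adding it makes $V^\star=u-\gamma/2$.

Before round $q$, the collection has fewer than $q$ tuples. One of the original classifiers then has risk at most $u-\gamma$ on the whole collection. The learner must choose an original classifier, and $b_t\le u-\gamma$. The adversary attains $u_t=u$. Both $u_t-b_t$ and $u_t-V^\star$ exceed $\epsilon$. □

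### B.2 Exchanges and rotations

*Proof of Theorem 4.2(a,b).* Fix $j\le r/2$, and put $a=r-2j$, $w=\lfloor N/(2Kr)\rfloor\ge3$ and $N'=N-jKw\ge3N/4$. In $\mathbb R^{N'}\oplus(\mathbb R^2)^j$, let $\mathcal X$ consist of:

- the unit vectors $e_1,\dots,e_{N'}$;
- in each of the $j$ planes, $K$ regular $w$-gons centered at zero, with radii $1,\dots,K$.

Every domain has support $\mathcal X$. For any $n_\star$, valid transplants permute $\mathcal X$ and so preserve the norm (15). Its square is $1$ at each $e_i$ and $2s^2/(w\sum_{i\le K}i^2)<1$ on the polygons of radius $s$. Each of these $K+1$ classes of points is therefore preserved. In particular, transplants preserve the two summands $\mathbb R^{N'}$ and $(\mathbb R^2)^j$. On each summand (15) is a multiple of the usual norm, so all transplants are orthogonal. Take $\Theta_0=\Theta$.

Fix an integer $n$ with $r\le n\le N/2$. Let $H_s$ contain $e_1,\dots,e_n$ and one vertex of each polygon of radius $s$. The input distribution of source $s$ is the equal mixture of the uniform distributions on $\mathcal X$ and on $H_s$.

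Form a set $Q$ by replacing $a$ of $e_1,\dots,e_n$ with $a$ of the remaining unit vectors $e_i$, and then adding one vertex of each polygon. The number of such sets is

$$q=\binom na\binom{N'-n}aw^{Kj}\ge c(nN)^{r-2j}N^{Kj}.\tag{17}$$

Let $h_Q$ equal $1/4$ on $Q$ and $1/2$ on the rest of $\mathcal X$. With $\lambda=f(1/4)-f(1/2)$,

$$\operatorname{Risk}(h_Q;\theta)=u-\gamma\sum_s|T_sH_s\setminus Q|,\qquad\gamma=\frac{\lambda}{2K(n+j)},$$

where $u$ does not depend on $Q$ or $\theta$.

The value $u$ is attained for every $Q$. Use the same $a$ exchanges in all sources, and let $T_s$ rotate each plane so that its vertex in $H_s$ moves into $Q$. The joint rank is at most $a+2j=r$, so the tuple is valid.

For any valid tuple, preservation of the classes gives $|\bigcup_sT_sH_s|\ge n+Kj=|Q|$. This union is contained in at most one $Q$. Every other $h_Q$ has risk at most $u-\gamma$.

Let $\epsilon\le\lambda/(16Kr)$. For (a), take $n=\min\{\lfloor N/2\rfloor,\lfloor\lambda/(16K\epsilon)\rfloor\}$ and choose $j$ attaining $\Phi(n)$. Then $\gamma>2\epsilon$ and $n\ge c\min\{N,\lceil1/\epsilon\rceil\}$. Lemma B.1 and (17) give the claim.

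For (b), take $j=0$ and $n=r$. Again $\gamma>2\epsilon$. The points of $\mathcal X$ are orthonormal, so we may take $R=C_T=L_h=1$. Finally, $M\le N$ and $q\ge cN^r$. □

### B.3 An unobserved target support

*Proof of Theorem 4.2(c).* Let $\epsilon\le1/512$ and $k=\lfloor(512\epsilon)^{-2}\rfloor$. Take orthonormal vectors $e_0,\dots,e_k$. The source input is uniform on $\mathcal X_1=\{e_1,\dots,e_k\}$, and

$$\mathcal X=\{e_i,\ e_i\pm e_0/\sqrt k:1\le i\le k\}.$$

Thus $N=k$ and $M\le3k$. Let $\Theta_0$ contain the valid tuples whose transplants have singular values in $[1/2,2]$.

For $\sigma\in\{\pm1\}^k$, consider the map $I+k^{-1/2}e_0\sum_i\sigma_ie_i^\top$. It and its inverse have norm at most two, so by Section B.1 it comes from $\Theta_0$. It sends $\mathcal X_1$ to $Q_\sigma=\{e_i+\sigma_ie_0/\sqrt k:1\le i\le k\}$.

Let $h_\sigma$ equal $1/4$ on $Q_\sigma$ and $1/4+1/(8\sqrt k)$ on the rest of $\mathcal X$. Distinct points of $\mathcal X$ are at least $1/\sqrt k$ apart, so $h_\sigma$ is $1$-Lipschitz. Since $f'\le-1/2$ on $[1/4,3/8]$,

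$$\operatorname{Risk}(h_\sigma;\theta)=f(1/4)-\lambda_k\frac{|T_1\mathcal X_1\setminus Q_\sigma|}{k},\qquad\lambda_k\ge\frac1{16\sqrt k}.$$

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the sign vectors. Greedy selection therefore gives at least $e^{k/8}$ sign vectors with pairwise distances at least $k/4$. Retain their classifiers, each of which has worst-case risk $u=f(1/4)$.

Put $\gamma=\lambda_k/8\ge4\epsilon$. Suppose one tuple gave risk greater than $u-\gamma$ to both $h_\sigma$ and $h_{\sigma'}$. Then $Q_\sigma$ and $Q_{\sigma'}$ would each contain more than $7k/8$ of the $k$ points of $T_1\mathcal X_1$. They would share more than $3k/4$ points, contradicting the distance bound. Lemma B.1 gives at least $e^{k/8}$ rounds. □

## C Extensions

### C.1 Actual target risk

For $n_\star>0$ and a distribution $\mu$ on $\mathcal X_\star$, define

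$$\operatorname{Risk}_\mu(h;\theta)=\mathbb E_{X\sim\mu}\sum_yP^1(y\mid T_1^{-1}X)\,\ell(h(X),y).$$

Let $\mu_\star$ be the target input distribution, and let $\widehat\mu$ be its empirical version. At the true parameters, (3) shows that $\operatorname{Risk}_{\mu_\star}$ equals the target risk $R_{P^\star}(h)=\mathbb E_{P^\star}\ell(h(X),Y)$. The supports and source conditionals remain population quantities.

**Corollary C.1 (Minimax target risk).** *Let $\Lambda<\infty$, and let $\Theta_0$ contain the true parameters. Exact CRO applied to $\operatorname{Risk}_{\widehat\mu}$ stops within $C_r(N\min\{N,d,\lceil\Lambda/\epsilon\rceil\})^r$ rounds, where $C_r$ depends only on $r$. With probability at least $1-\alpha$, its output satisfies*

$$R_{P^\star}(h_t)\le\inf_{h\in\mathcal H}\sup_{\theta\in\Theta_0}\operatorname{Risk}_{\mu_\star}(h;\theta)+\epsilon+\Lambda\frac{\sqrt N+\sqrt{2\log(1/\alpha)}}{\sqrt{n_\star}}.$$

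*Proof.* Each $T_1^{-1}$ is a one-source matching from $\mathcal X_\star$ to $\mathcal X_1$. Empirical risks differ by at most $\Lambda$ times the disagreement of these maps under $\widehat\mu$. Equation (16) and Proposition 3.3 with $K=1$ give the round bound.

By Cauchy–Schwarz, $\mathbb E\operatorname{TV}(\widehat\mu,\mu_\star)\le\frac12\sqrt{N/n_\star}$. By the bounded-differences inequality, this distance exceeds its mean by at most $\sqrt{\log(1/\alpha)/(2n_\star)}$ with probability at least $1-\alpha$. The two objectives differ uniformly by at most $\Lambda\operatorname{TV}(\widehat\mu,\mu_\star)$. Apply this comparison to both sides of (8) for the empirical objective. □

### C.2 An exact adversary

Suppose the response probabilities on $\mathcal X_1$ are distinct. The bijections $\pi_s$ of Section A.4 can then be found by comparing response probabilities.

**Proposition C.2 (Listing valid transplants).** *Let $n_\star>0$. Suppose the vectors $\pi_s(x)-x$, over all sources $s$ and all $x\in\mathcal X_s$, span a space $W$ of dimension $r$. Given the source distributions and $\mathcal X_\star$, the restrictions of all valid transplant tuples to the supports can be listed in $N^r\operatorname{poly}(N,d,K)$ arithmetic operations. Maximizing over this list solves the adversary's problem on $\Theta$.*

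*Proof.* Every valid tuple has $\operatorname{range}B=W$ and $T_s=T_1\pi_s$ on $\mathcal X_s$. Its restrictions are therefore determined by a linear isomorphism $F:V_1\to V_\star$ with $F\mathcal X_1=\mathcal X_\star$ and displacements in $W$.

Conversely, take such an $F$ and start from the true parameters. The map $g=T_1^{-1}F$ is an automorphism of $V_1$ with displacements in $W$. Extend it by the identity on a complement of $V_1$. Then $T'=T_1g$ is invertible, extends $F$, and has displacements in $W$.

Replace $A_\star^\top$ by $A_1^\top(T')^{-1}$. The basis condition holds because the columns of $(T')^{-1}B$ form a basis of $W$. Equation (2) defines the unique map $T$ with displacements in $W$ and $A_\star^\top T=A_1^\top$. The new transplant is therefore $T'$. Source fit is unchanged and closure follows from (3), so the tuple is valid.

To list the maps $F$, choose at most $r$ points $z_i\in\mathcal X_\star$ such that the functionals $\langle\cdot,z_i\rangle_\star$ separate the points of $W\cap V_\star$. Try all choices of their preimages $x_i\in\mathcal X_1$; there are at most $N^r$. Since $F$ is an isometry, $Fx$ must be the unique $z\in\mathcal X_\star$ satisfying

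$$z-x\in W,\qquad\langle z,z_i\rangle_\star=\langle x,x_i\rangle_1\quad\text{for all }i.$$

Keep the resulting assignments that are defined on all of $\mathcal X_1$ and extend to linear isomorphisms. Each check uses only linear algebra. □

## D Related Work

**Partial transportability and transplants.** Jalaldoust et al. (2024) introduced CRO for causal diagrams. Jalaldoust & Bareinboim (2026) study transplants for domain generalization and prove termination under idealized optimization. The model and objective used here come from Anonymous (2027), whose Theorem 4.1 is the closest result. We know of no earlier round bound for this game that is polynomial in the support size, and of no earlier lower bound.

**Cutting-set methods.** CRO is an instance of the method of Blankenship & Falk (1976). Bounding iterations through separation, as in (16), is a standard device; see Mutapcic & Boyd (2009). Volume bounds for the separated points are exponential in the dimension. Our contribution is to count the separated transplants sharply. For convex problems, the ellipsoid method needs only polynomially many oracle calls (Grötschel et al., 1988). Theorem 4.1 assumes no convexity and concerns CRO itself. Our lower bounds use finite, nonconvex classifier classes and do not exclude faster methods for convex ones.

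**Symmetry in learning.** Gulrajani & Hashimoto (2022) relate identifiability of linear domain maps to symmetries of the input distribution. Tahmasebi & Weber (2026) approximate training averaged over a known finite group by using a small random subset. CRO takes a worst case over transplants, and the valid transplants need not form a group.

**Tools.** The norm (15) is a standard way to turn linear symmetries into isometries (Bremner et al., 2014). Passing from restriction counts to packing numbers follows Dudley (1978), and using a leave-one-out argument to avoid a logarithm follows Haussler (1995). Section A.3 combines Maurey's sampling argument, as used for linear classes by Zhang (2002), with maximum-volume bases (Awerbuch & Kleinberg, 2008) and Sudakov's inequality.
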